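# Noise Thresholds for Derivative-Free Convex Minimization: Near-Quadratic Cost for Residuals in Any Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A suitably scaled nonnegative convex function on $\mathbb R^n$ is to be minimized within a factor 2 and an additive error $2\varepsilon$. Its values carry Gaussian relative noise of level $\sigma$ and adversarial relative noise of level $\tau$, where $\tau$ is below $1/n$ by a polylogarithmic factor. For $f(x)=\|Gx-b\|^p$, with fixed $p$ and an arbitrary unknown norm, we give a variable metric method that uses $\tilde O((n^2+n^3\min\{\sigma^2,1\})\log(1/\varepsilon))$ evaluations. Neither smoothness nor good conditioning is assumed. The bound is optimal up to logarithmic factors when $\sigma$ is at least inverse polynomial in $n$ and $\varepsilon$ lies between $e^{-n}$ and a sufficiently small inverse polynomial. The tolerance for $\tau$ is optimal in the same sense. For arbitrary convex functions the method uses $\tilde O(n^3\log(1/\varepsilon))$ evaluations. Under additive errors bounded by $\Delta$ it reaches accuracy $\tilde O(n\Delta)$ at a cost that is cubic in $n$ up to logarithms, compared with $n^{4.5}$ for simulated annealing.

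**Key words.** noisy function, derivative-free optimization, variable metric method, oracle complexity

**AMS subject classification.** 90C56, 90C25, 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f\ge0$ is convex and an evaluation at $x$ returns

$$F(x)=(f(x)+\delta)(1+\sigma\zeta),\qquad |\delta|\le\tau\,(f(x)+\varepsilon). \tag{2}$$

Here $\zeta$ is a fresh standard normal variable and $\delta$ is chosen by an adversary. The problem is scaled so that the unit ball contains a minimizer and $f$ varies by at most 1 on that ball. Since the noise grows with $f$, accuracy is measured relative to the minimal value $f^*$. We call $\hat x$ a *solution* if

$$f(\hat x)\le 2(f^*+\varepsilon). \tag{3}$$

Model (2) contains both kinds of noise considered by Krejić, Lužanin, Nikolovski and Stojkovska [7]. They analyze nonmonotone line searches under bounded errors, and obtain stationarity when the errors vanish faster than the step sizes. Their experiments concern sums of squares with $\delta=0$ and $\sigma$ between 0.01 and 10, and favor a variable metric direction. This raises two questions. How does the necessary number of evaluations depend on the noise level? How much noise can be tolerated at no cost?

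With exact values, $\tilde O(n^2\log(1/\varepsilon))$ evaluations suffice, Protasov [11]. Kerger [5] showed that nearly $n^2$ are necessary for deterministic methods. The nearly quadratic method of Lee, Sidford and Vempala [10] allows errors, but only below a higher power of $\varepsilon/n$.

For larger bounded errors, Belloni et al. [1] reach accuracy $\varepsilon$ under errors of order $\varepsilon/n$ with about $n^{4.5}$ evaluations. Their method also handles constraints. For small $\varepsilon$, no polynomial method tolerates substantially larger errors, Risteski and Li [13]; see also [15].

Random multiplicative noise has been analyzed for particular methods in [2, 4]. For additive random noise, Lattimore and György [8] obtain a bound of order $n^3/\varepsilon^2$ up to logarithms. The exponent of $n$ was recently lowered in [16], and Rajaraman and Han [12] prove a lower bound of order $n^{5/2}/\varepsilon^2$ for small $\varepsilon$. These bounds are polynomial in $1/\varepsilon$.

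Our upper bound involves one affine invariant of $f$. Define the *asymmetry* $\chi(f)$ as the least $\chi\in[1,\infty]$ such that

$$\langle g,x-x'\rangle\le\chi f(x)\quad\text{whenever } g\in\partial f(x),\ f(x')\le f(x). \tag{4}$$

If $f(x)=\|Gx-b\|^p$ for any norm and $p\geq1$, the triangle inequality gives $\chi(f)\le2p$. This covers least squares, $\ell_1$, Chebyshev and nuclear norm fitting, and sums of norms. A nonnegative convex polynomial of degree $p$ has $\chi(f)\le p^2$, by Markov's inequality for polynomials on a segment.

We prove that, if $\tau$ is below $1/n$ by a polylogarithmic factor, a solution can be found with

$$\tilde O\Big(\big(n^2\min\{\chi(f),n\}+n^3\min\{\sigma^2,1\}\big)\log(1/\varepsilon)\Big) \tag{5}$$

evaluations. Here $\tilde O$ hides powers of $\log(n\log(1/\varepsilon))$. For bounded asymmetry we prove matching lower bounds. In the parameter range of Corollary 4.5, the optimal cost is the following, up to powers of $\log n$.

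| Random noise | Evaluations |
|---|---|
| $\sigma\le n^{-1/2}$ | $n^2\log(1/\varepsilon)$ |
| $n^{-1/2}\le\sigma\le1$ | $\sigma^2n^3\log(1/\varepsilon)$ |
| $\sigma\ge1$ | $n^3\log(1/\varepsilon)$ |

Thus, on this class, random noise up to $n^{-1/2}$ and adversarial noise almost up to $n^{-1}$ can be handled together at essentially the cost of Protasov's noise-free method. To our knowledge, no earlier method is nearly quadratic at either noise level without smoothness or conditioning assumptions. For convex functions of unbounded asymmetry, (5) is cubic, and we prove it optimal only for $\sigma$ bounded away from zero.

The main obstacle to a quadratic bound is nonsmoothness. On a Gaussian sample, the values of a norm such as $\ell_\infty$ fluctuate by a nearly constant relative amount, which affects a gradient estimate much as constant noise would. We show that such fluctuations always reveal a usable direction at one of logarithmically many smaller scales. Section 2 states the algorithm, Section 3 proves (5), and Section 4 proves the lower bounds.

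## 2 Model algorithm

Let $L$ be a positive integer and let $\chi\ge\chi(f)$, where $\chi=\infty$ is allowed. Put

$$s=30\min\big\{1,\max\{\sigma,\sqrt{\chi/n}\}\big\},\quad R=nL^3,\quad M=nL^5,\quad \alpha=\frac1{sL^3},\quad \gamma=\frac{\alpha^2}{R^2}. \tag{6}$$

Then $n^{-1/2}\le s\le30$. The choice $s=30$ requires no knowledge of $\sigma$ or $\chi(f)$.

As in [7], a trial value is compared with a reference value relaxed by a tolerance. Here both are random, and the accepted trials determine the direction and the new metric. All draws below are independent.

**Model algorithm.** Set $x_0=0$, $A_0=I/R$ and $N_0=\lceil\gamma^{-1}(L+\log(2/\varepsilon))\rceil$. Perform Steps 1–4 for $k=0,\dots,N_0-1$, and then Step 5.

**Step 1.** Draw $w_0\sim\mathcal N(0,I)$ and set $\overline F_k=|F(x_k+A_kw_0)|$.

**Step 2.** Draw $\rho$ uniformly from $\{2^{-1},\dots,2^{-L}\}$, set $r=\sqrt{1-\rho^2}$, and draw $q\sim\mathcal N(0,I)$. For $i=1,\dots,M$, draw $z_i\sim\mathcal N(0,I)$ and $\eta_i$ uniform on $[-s,s]$, and put $w_i=rq+\rho z_i$. Accept $i$ if

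$$|F(x_k+A_kw_i)|\le e^{\eta_i}\,\overline F_k. \tag{7}$$

**Step 3.** Compute

$$d=\frac1M\sum_{i\text{ accepted}}z_i,\qquad v=\frac{n\,q}{rR^2}-\frac{d}{sR},\qquad S=\frac\alpha2(dv^T+vd^T)-\Big(\frac{\alpha\langle d,v\rangle}n+\gamma\Big)I.$$

**Step 4.** Set $x_{k+1}=x_k+\alpha A_kd$ and $A_{k+1}=A_ke^S$.

**Step 5.** At every point evaluated so far, take $L^2$ new samples of $\log|F|-\eta$, with $\eta$ uniform on $[-s,s]$. Return a point with the smallest sample median.

The method uses $O(n^2)$ arithmetic operations per evaluation. Since $\operatorname{tr}S=-n\gamma$, the determinant of $A_k$ falls by exactly the factor $e^{-n\gamma}$ in each iteration.

The term $dd^T$ in $S$ is a space dilation in the sense of Shor [14]. The term $dq^T$ is a Gaussian curvature estimate, as in [3, 8]. Lee and Valiant [9] earlier combined a Gaussian smoothing of $\log f$ with the ellipsoid method.

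## 3 Convergence analysis

Let $B$ be the Euclidean unit ball. We make the following assumptions.

**A1** The function $f:\mathbb R^n\to[0,\infty)$ is convex, has a minimizer $x^*\in B$, and satisfies $f\le f^*+1$ on $B$.

**A2** The measurements obey (2) with $\sigma\ge0$. The error $\delta$ may depend on everything that has happened so far.

**A3** We have $n\ge2$, $0<\varepsilon\le1/4$, $L\ge C_0\log(n\log(1/\varepsilon))$ and $\tau\le1/(nL^5)$.

The letters $c,C$ denote positive absolute constants, and $C_0$ is a sufficiently large absolute constant, fixed last. In particular, $L$ is large and $N_0(M+1)\le e^{L/4}$.

Let $\xi=\log|1+\sigma\zeta|$ and $\xi_*=\log\max\{1,\sigma\}$. We claim that $P(|\xi-\xi_*|>s)\le0.01$. If $\sigma\le1/6$, then $|\zeta|\le3$ implies $|\xi|\le6\sigma$. If $\sigma>1/6$, then $s\ge5$. The claim follows because $(1+\sigma\zeta)/\max\{1,\sigma\}$ has absolute value at most $1+|\zeta|$ and density at most $1/2$ on $[-1/2,1/2]$.

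Let $H$ be the distribution function of $\xi-\eta$. Its density satisfies $2sH'(t)=P(|\xi-t|\le s)$. For $t\le\xi_*$ we have $H(t)\le2sH'(t)+P(\xi<\xi_*-s)$, and a symmetric bound holds for $1-H(t)$ when $t\ge\xi_*$. Hence

$$2sH'\le1,\qquad \min\{H,1-H\}\le2sH'+0.01. \tag{8}$$

Put $\ell=\frac32(f^*+\varepsilon)$ and call $x$ *good* if $f(x)\le\ell$. The main task is to show that a good point is evaluated. For this purpose we may replace the measurements at good points by $\ell(1+\sigma\zeta)$, since this changes nothing before the first such evaluation.

Fix $x^\circ$ with $f(x^\circ)\le f^*+\varepsilon$ and define

$$y_k=A_k^{-1}(x^\circ-x_k),\qquad \mu_k=\|y_k\|^2/R^2.$$

In the next three lemmas we condition on the past of iteration $k$, write $y=y_k$ and $\mu=\mu_k$, and assume $\mu\le2$.

Let $U(w)=\log\max\{f(x_k+A_kw),\ell\}$, and let $V_i=U(w_i)+\xi_i$, where $\xi_i$ is the value of $\xi$ in the $i$th measurement. By (2), the observed $\log|F|$ differs from $V_i$ by at most $4\tau$. Given $V_0$, the *ideal test* $V_i\le V_0+\eta_i$ is passed at $w_i=w$ with probability

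$$a(w)=H(V_0-U(w)).$$

The function $a$ is locally Lipschitz, takes values in $[0,1]$, and has closed convex superlevel sets. Its total variation on any line is therefore at most 2, which justifies the integrations by parts below.

With $z\sim\mathcal N(0,I)$ and $w=rq+\rho z$, define

$$\bar d=E_z[a(w)z],\qquad T=E_z\big[a(w)\big(\rho(n-\|z\|^2)-r\langle q,z\rangle\big)\big],\qquad u=\langle\bar d,y\rangle+T. \tag{9}$$

With $w\sim\mathcal N(0,I)$, define

$$t=E_w[a(w)(n-\|w\|^2)],\qquad h=E_w\big[H'(V_0-U(w))\mathbf 1_{U(w)>\log\ell}\big],\qquad \pi=P_w(U(w)=\log\ell).$$

The first lemma says that $u\ge0$ is a valid cut, and bounds its depth.

**Lemma 3.1.** *For all $V_0$ and $\rho$:*

*(a) $0\le u\le\chi/(2s)$ and $E_qu\ge\rho h/3$;*

*(b) $E_qT=-E_q\langle\bar d,q\rangle/r=\rho t$;*

*(c) $\|\bar d\|\le1$, $|T|\le\|q\|+\sqrt{2n}$, $t\ge-1$ and $E_q|T|\le\rho t+2$.*

*Proof.* Gaussian integration by parts gives

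$$\bar d=\rho E_z\nabla a(w),\qquad T=-\rho E_z\langle\nabla a(w),w\rangle,\qquad t=-E_w\langle\nabla a(w),w\rangle.$$

Since $w=rq+\rho z$ is standard normal and $E[q\mid w]=rw$, part (b) follows. Moreover,

$$u=\rho E_z\big[H'(V_0-U(w))\langle\nabla U(w),w-y\rangle\big].$$

Almost everywhere on $\{U=\log\ell\}$ the gradient vanishes. Elsewhere, with $x=x_k+A_kw$, the inner product equals $\langle\nabla f(x),x-x^\circ\rangle/f(x)$. It lies in $[1/3,\chi]$ by convexity and (4). This proves (a).

The first two bounds in (c) follow from the Cauchy–Schwarz inequality. For the other two, first replace $a$ in (9) by the indicator of a closed convex set $K$ of Gaussian measure $p>0$. Denote the resulting quantities by $\bar d_K$ and $T_K$.

The Gaussian barycenter $b$ of $K$ lies in $K$ and satisfies $\|b\|\le p^{-1/2}$. The sets $b+\beta(K-b)$ increase with $\beta$. Differentiating their $\mathcal N(rq,\rho^2I)$ measure at $\beta=1$ gives $\langle\bar d_K,b\rangle+T_K\ge0$. Since $\|\bar d_K\|^2\le P_z(w\in K)$,

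$$E_q\max\{-T_K,0\}\le\|b\|\,E_q\|\bar d_K\|\le1.$$

The function $a$ is the average of the indicators of its superlevel sets, so $E_q\max\{-T,0\}\le1$. With (b), this bounds $E_q|T|$. The same argument with $\rho=1$ and $r=0$ gives $t\ge-1$. ■

The next lemma is the central step. Either the sampled values are close on the scale $s$, which makes the cut deep, or $\bar d$ is large at some scale $\rho$. The decay of the Hermite expansion of convex sets used in the proof goes back to [6].

**Lemma 3.2.** *If $\pi\le0.01$, then*

$$2s\,Eh+11\sum_\rho E\|\bar d\|^2\ge0.01,$$

*where the sum runs over the $L$ scales and the expectations are over $V_0$ and $q$.*

*Proof.* Let $\bar a=E_wa(w)$, and let $V',V''$ be independent copies of $V_0$. The quantity $E[\bar a(1-\bar a)]$ is the probability that the ideal test accepts $V'$ and rejects $V''$. This happens if $V'\le V_0\le V''$, the first tolerance is positive and the second is negative. Hence $E[\bar a(1-\bar a)]\ge1/24$. By (8),

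$$\bar a(1-\bar a)=\operatorname{Var}_wa+E_w[a(1-a)]\le\operatorname{Var}_wa+2sh+\pi+0.01.$$

Since $1/24-0.03>0.01$, it suffices to prove

$$\operatorname{Var}_wa\le11\sum_\rho E_q\|\bar d\|^2+0.01. \tag{10}$$

Let $a=\sum_la_l$ be the expansion of $a$ by Hermite degree, and put $W_l=E_wa_l^2$. Then $E_za(rq+\rho z)=\sum_lr^la_l(q)$, and the gradient of this function of $q$ is $(r/\rho)\bar d$. Therefore

$$E_q\|\bar d\|^2=\sum_{l\ge1}l\rho^2(1-\rho^2)^{l-1}W_l.$$

For each $1\le l\le4^L$, one of the scales has $1/4\le l\rho^2\le1$. Its coefficient is at least $1/(4e)>1/11$.

It remains to bound the degrees above $4^L$. Put $\beta=1-4^{-L}$. Obtain $w^{(j)}$ from $w$ by replacing its $j$th coordinate with a $\beta$-correlated standard normal variable. The inequality $1-\beta^{l_1+\dots+l_n}\le\sum_j(1-\beta^{l_j})$ gives

$$\sum_l(1-\beta^l)W_l\le\frac12\sum_{j=1}^nE\big(a(w)-a(w^{(j)})\big)^2.$$

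A fixed real number lies between the two correlated coordinates with probability at most $C2^{-L}$, because their sum and difference are independent. As $0\le a\le1$ and $a$ has variation at most 2 on each line, the right side is at most $Cn2^{-L}$. Hence $\sum_{l>4^L}W_l\le Cn2^{-L}\le0.01$, which proves (10). ■

We can now show that, although the ellipsoid shrinks, $y_k$ is pushed inward on a thin shell. Put $\theta=10^{-6}$.

**Lemma 3.3.** *There are an event $\mathcal E$ with $P(\mathcal E^c)\le Ce^{-L^2/4}$ and a random variable $Y$ with $|Y|\le C\alpha R$ such that $\|y_{k+1}\|^2\le\|y\|^2+Y$ on $\mathcal E$. If $\pi\le0.01$ and $1+\theta\le\mu\le1+2\theta$, then $EY\le-c\alpha/(sL)$.*

*Proof. Sampling error.* Condition on $V_0,\rho,q$ and put $e=d-\bar d$. Let $d^0$ be the direction computed from the ideal tests, so that $Ed^0=\bar d$.

Test (7) can differ from the ideal test only on $D_i=\{|V_i-V_0-\eta_i|\le8\tau\}$. Given $z_i$, this event has probability at most $8\tau/s$. For a unit vector $\nu$, whatever the adversary does,

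$$|\langle d-d^0,\nu\rangle|\le\frac1M\sum_i\mathbf 1_{D_i}|\langle z_i,\nu\rangle|.$$

The right side and $\langle d^0,\nu\rangle$ are averages of independent variables bounded in absolute value by $|\langle z_i,\nu\rangle|$. Since $\tau/s\le M^{-1/2}$, subgaussian concentration gives

$$\|Ee\|\le8\tau/s,\qquad P(|\langle e,\nu\rangle|>\beta)\le Ce^{-cM\beta^2}\quad(\beta>0). \tag{11}$$

*The event $\mathcal E$.* Call $q$ typical if $\|q\|\le L\sqrt n$ and $|\langle q,y\rangle|\le L\|y\|$. Put $\kappa=n\langle q,y\rangle/(rR^2)$. For typical $q$,

$$|\kappa|\le2L^{-2},\qquad |T|\le3L\sqrt n\le sR/16,\qquad 0\le u\le sR/16. \tag{12}$$

To check the last bound, note that $s<30$ implies $\chi\le ns^2$, so Lemma 3.1(a) applies. If $s=30$, use $u\le\|y\|+|T|\le1.5R$. This is the only place where the asymmetry is needed.

Let $\mathcal E$ be the event that $q$ is typical, $|\langle e,y\rangle|\le sR/8$ and $\|d\|\le2$. The second condition fails with probability at most $Ce^{-cL^5}$, by (11). The third fails with probability at most $e^{-cM}$, since $\sqrt M\|d\|$ is at most the operator norm of the Gaussian matrix $[z_1,\dots,z_M]$. Gaussian tail bounds for $q$ now give the stated bound on $P(\mathcal E^c)$.

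*Expansion.* On $\mathcal E$,

$$|\langle d,y\rangle|\le\frac{sR}4,\qquad |\langle v,y\rangle|\le1,\qquad \|v\|\le\frac{C}{\sqrt nL^3}.$$

Consequently $\|S\|\le1/2$ and $\|Sy\|\le C\alpha(1+\|v\||\langle d,y\rangle|)$. We have $y_{k+1}=e^{-S}(y-\alpha d)$ and $e^{-2S}\preceq I-2S+4S^2$. Thus

$$\|y_{k+1}\|^2-\|y\|^2\le-2\alpha\langle d,y\rangle-2y^TSy+C\alpha^2\big(1+\|v\|^2\langle d,y\rangle^2\big).$$

Since $C\alpha\|v\|^2\le2/(sR)$ and $\gamma\|y\|^2\le2\alpha^2$, the right side is at most $-2\alpha Z+C\alpha^2$, where

$$Z=(1+\kappa)\langle d,y\rangle-\frac{2\langle d,y\rangle^2}{sR}-\frac\mu r\langle d,q\rangle+\frac{\mu L^3}s\|d\|^2.$$

Set $Y=(-2\alpha Z+C\alpha^2)\mathbf 1_{\mathcal E}$. On $\mathcal E$ we have $|Z|\le CR$, so $|Y|\le C\alpha R$.

*Drift.* Assume the additional hypotheses and fix $\rho$. Every term below has second moment at most $R^C$. By the Cauchy–Schwarz inequality, inserting or removing the indicator of $\mathcal E$, or of typical $q$, therefore changes its expectation by less than $1/(sL^2)$.

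We use

$$\langle d,y\rangle=u-T+\langle e,y\rangle,\qquad \langle d,y\rangle^2\le3(u^2+T^2+\langle e,y\rangle^2),\qquad \|d\|^2\ge\|\bar d\|^2+2\langle\bar d,e\rangle.$$

By (11), the terms linear in $e$ contribute at most $C\tau R/s$ in absolute expectation. The term $\langle e,y\rangle^2$ contributes at most $CR/(sM)$, and $T^2$ contributes at most $Cn/(sR)$. Each of these is at most $C/(sL^2)$. Lemma 3.1 and (12) now give

$$\begin{aligned}
E[Z\mathbf 1_{\mathcal E}\mid\rho]&\ge E\Big[(1+\kappa)(u-T)-\frac{6u^2}{sR}\Big]+\mu\rho Et+\frac{L^3}sE\|\bar d\|^2-\frac C{sL^2}\\
&\ge\frac12Eu+(\mu-1-2L^{-2})\rho Et+\frac{L^3}sE\|\bar d\|^2-\frac C{sL^2}\\
&\ge\frac\rho6Eh-2\theta\rho+\frac{L^3}sE\|\bar d\|^2-\frac C{sL^2}.
\end{aligned}$$

The scales sum to a number between $1/2$ and 1. Averaging over them, and using Lemma 3.2 and $s\le30$, we obtain

$$E[Z\mathbf 1_{\mathcal E}]\ge\frac1{sL}\Big(\frac1{2400}-60\theta-\frac CL\Big)\ge\frac1{4000\,sL}.$$

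Since $\alpha=1/(sL^3)$, the bound on $EY$ follows. ■

The main result follows by comparing volumes.

**Theorem 3.4.** *Assume A1–A3 and $\chi(f)\le\chi\le\infty$. With probability at least $1-e^{-L/2}$, Model algorithm returns a point satisfying (3). The number of evaluations is at most*

$$CL^{20}\big(n^2\min\{\chi,n\}+n^3\min\{\sigma^2,1\}\big)\log(1/\varepsilon).$$

*Proof.* Let $B^\circ=(1-\varepsilon)x^*+\varepsilon B$. Every $x^\circ\in B^\circ$ has $f(x^\circ)\le f^*+\varepsilon$ and $\mu_0\le1$. Fix such a point.

Let $\mathcal A_k$ be the event that in every iteration $j<k$ we had $\mu_j\le1+2\theta$, the event $\mathcal E$ occurred, and no good point was evaluated. Put

$$\lambda=L^{3/2}/R^2,\qquad \Phi_k=e^{\lambda\|y_k\|^2}\mathbf 1_{\mathcal A_k}.$$

In Lemma 3.3 we have $\lambda|Y|\le CL^{-4}$. Suppose that $\mathcal A_k$ holds and $\mu_k\le1+2\theta$, since otherwise $\Phi_{k+1}=0$. There are three cases.

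- If $\mu_k<1+\theta$, then $\Phi_{k+1}\le2e^{(1+\theta)L^{3/2}}$.
- If $\pi>0.01$, the reference point is good with probability exceeding 0.01. The conditional mean of $\Phi_{k+1}$ is then at most $0.99e^{CL^{-4}}\Phi_k\le\Phi_k$.
- Otherwise Lemma 3.3 gives $Ee^{\lambda Y}\le1-c\lambda\alpha/(sL)+C\lambda^2\alpha^2R^2\le1$, because $\lambda\alpha R^2=1/(sL^{3/2})$.

Hence $E\Phi_k\le(2k+1)e^{(1+\theta)L^{3/2}}$. Markov's inequality gives

$$P(\mathcal A_k,\ \mu_k>1+2\theta)\le(2k+1)e^{-\theta L^{3/2}}.$$

Sum over $k\le N_0$ and add the probabilities that $\mathcal E$ fails. If $\mathcal B$ denotes the event that no good point is ever evaluated, we obtain

$$P(\mathcal B,\ \mu_{N_0}>2)\le e^{-L}. \tag{13}$$

In every run, the set of points $x^\circ$ with $\mu_{N_0}\le2$ is an ellipsoid of volume

$$(\sqrt2e^{-\gamma N_0})^n\operatorname{vol}B\le e^{-L}\operatorname{vol}B^\circ.$$

Averaging (13) over $x^\circ\in B^\circ$ therefore gives $P(\mathcal B)\le2e^{-L}$.

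It remains to check Step 5, now with the actual measurements. By (8), $H'\ge1/250$ wherever $1/4\le H\le3/4$. By Hoeffding's inequality, with probability at least $1-e^{-L}$ all sample medians of $\xi-\eta$ in Step 5 are within 0.05 of the median of $H$.

At a good point, $|f+\delta|\le(1+2\tau)\ell$. At a point violating (3), $|f+\delta|\ge\frac43(1-2\tau)\ell$. The logarithms of these bounds differ by more than 0.1. So if a good point was evaluated, the returned point is a solution. ■

For bounded additive errors, the setting of the analysis in [7], the factor 2 and the nonnegativity of $f$ can be removed.

**Corollary 3.5.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, with a minimizer in $B$ and $f\le f^*+1$ on $B$. Let $n,\varepsilon,L$ be as in A3, and suppose that every measurement satisfies $|F-f|\le\varepsilon/(nL^5)$. Then $CL^{20}n^3\log^2(1/\varepsilon)$ evaluations suffice to find a point with $f\le f^*+5\varepsilon$ with probability at least 0.9.*

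*Proof.* For a level $t$, run Model algorithm with $s=30$ on $(f-t)_+$, using the measurements $(F-t)_+$. Accept $t$ if a measurement at the returned point is at most $t+3\varepsilon$. By Theorem 3.4, each $t\ge f^*$ is accepted with probability at least $1-e^{-L/2}$.

Bisection on $[F(0)-2,F(0)+1]$ therefore finds an accepted $t\le f^*+\varepsilon$ in $O(\log(1/\varepsilon))$ runs, with probability at least 0.9. The corresponding point has $f\le t+4\varepsilon$. ■

## 4 Lower bounds

All lower bounds hold for linear least squares, where $\chi(f)\le4$. Throughout this section we consider an arbitrary randomized adaptive method that makes $N$ evaluations. We assume that it returns a solution with probability at least 0.9 on every linear least squares problem satisfying A1 and A2. We also assume that $n$ exceeds an absolute constant. The auxiliary notation of Section 3 is no longer in use.

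First let $\sigma>0$, $\delta=0$ and $\varepsilon\le10^{-5}$. Put $m=\lfloor n/2\rfloor$ and $\lambda=10^5\varepsilon$. Ignoring one coordinate if $n$ is odd, consider

$$f(v,w)=\|Wv-w\|^2+\lambda(1-\langle u,v\rangle)^2+\frac{\lambda m}{100}\|v\|^2,\qquad v,w\in\mathbb R^m, \tag{14}$$

where $W\in\mathbb R^{m\times m}$ and $u\in\mathbb R^m$ have independent standard normal entries. The idea of hiding a target behind an unknown linear map, and of tracking that map through posterior Fisher information, is due to Rajaraman and Han [12].

Let $E_t$ denote expectation given the method's random seed and the first $t$ observations. Let $\Psi_t$ and $\psi_t$ be the gradients of the log-likelihood of these observations with respect to $W$ and $u$. If the next query is $(v,w)$, then

$$\Psi_{t+1}=\Psi_t+\frac{2\omega}{f}(Wv-w)v^T,\qquad \psi_{t+1}=\psi_t-\frac{2\omega\lambda}f(1-\langle u,v\rangle)v. \tag{15}$$

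Here $\omega=\zeta^2-1+\zeta/\sigma$ is independent of the past and of $(W,u)$. It has mean zero and variance $2+\sigma^{-2}$.

The increments in (15) are square integrable because $\|v\|^2/f\le100/(\lambda m)$. At a fixed query, $f$ is a polynomial in $(W,u)$ bounded away from zero. The posterior density is therefore smooth with Gaussian decay, and we may integrate by parts against it. Its logarithmic gradient is $(\Psi_t-W,\psi_t-u)$.

**Lemma 4.1.** *Let $J=E_N[\psi_N\psi_N^T]$. For any orthonormal basis $e_1,\dots,e_m$ determined by the seed and the observations,*

$$E\sum_i\min\{1,e_i^TJe_i\}\ge m/625.$$

*Proof.* With probability at least 0.999,

$$\|W\|_{\rm op}\le3\sqrt m,\qquad 0.9\sqrt m\le\|u\|\le1.1\sqrt m.$$

On this event $f^*\le\lambda/82$. In the coordinates $(\sqrt m\,v,w)$, the minimizer has norm at most 4 and the quadratic part of $f$ is at most 12 times the squared norm. Hence $f(4v/\sqrt m,4w)/768$ satisfies A1. We run the method on this rescaled function.

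A solution yields $(\hat v,\hat w)$ with $f\le\lambda/41+1536\varepsilon\le\lambda/25$. Then $\|\hat v\|\le2/\sqrt m$ and $\langle u,\hat v\rangle\ge4/5$. The unit vector $e$ in the direction of $\hat v$ thus has $\langle u,e\rangle\ge0.4\sqrt m$. Accounting for failure and for the exceptional event,

$$E\langle u,e\rangle\ge\big(0.4\cdot0.899-1.1\cdot0.1-\sqrt{0.001}\big)\sqrt m\ge\sqrt m/5.$$

So $\hat u=E_Nu$ satisfies $E\|\hat u\|^2\ge m/25$.

Let $c_i$ be the posterior variance of $\langle u,e_i\rangle$ and let $j_i=e_i^TJe_i$. Integration by parts gives

$$1=E_N[\langle u-\hat u,e_i\rangle\langle u-\psi_N,e_i\rangle]\le c_i+\sqrt{c_ij_i}.$$

It follows that $1-c_i\le\min\{1,\sqrt{j_i}\}$. Since $E\|\hat u\|^2=E\sum_i(1-c_i)$, the Cauchy–Schwarz inequality completes the proof. ■

Under multiplicative noise, a query becomes more informative as the method learns more. We control this effect with Hardy's inequality and a determinant.

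**Theorem 4.2.** *If $\sigma>0$ and $\varepsilon\le10^{-5}$, then even for $\tau=0$,*

$$N\ge c\,n^3\min\{\sigma^2,1\}\log\Big(1+\frac1{n\varepsilon}\Big).$$

*Proof.* Put $Q_t=2mI+E_t[\Psi_t^T\Psi_t+\lambda^{-1}\psi_t\psi_t^T]$. By (14) and (15),

$$E_tQ_{t+1}\preceq Q_t+4(2+\sigma^{-2})E_t[1/f]\,vv^T. \tag{16}$$

Suppose $v\ne0$. Write $r=Wv-w$ and take a vector $p$ with $\langle p,v\rangle=1$. The vector field $W\mapsto rp^T/f$ has divergence

$$m/f-2\|r\|^2/f^2\ge(m-2)/f.$$

Integration by parts, the Cauchy–Schwarz inequality and $\|r\|^2\le f$ give

$$(m-2)^2E_t[1/f]\le E_t\|(\Psi_t-W)p\|^2.$$

A second integration by parts gives $E_t\langle(\Psi_t-W)p,Wp\rangle=-m\|p\|^2$. Therefore

$$E_t\|(\Psi_t-W)p\|^2\le E_t\|\Psi_tp\|^2+2m\|p\|^2\le p^TQ_tp.$$

Choosing $p=Q_t^{-1}v/(v^TQ_t^{-1}v)$, we obtain

$$E_t[1/f]\,v^TQ_t^{-1}v\le(m-2)^{-2}.$$

This also holds for $v=0$. By (16) and the concavity of $\log\det$,

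$$E\log\det\frac{Q_N}{2m}\le\frac{4(2+\sigma^{-2})N}{(m-2)^2}.$$

On the other hand, $Q_N\succeq2mI+J/\lambda$. Apply Lemma 4.1 to an eigenbasis of $J$, with eigenvalues $j_i$. By concavity of the logarithm,

$$E\log\det\frac{Q_N}{2m}\ge E\sum_i\log\Big(1+\frac{j_i}{2\lambda m}\Big)\ge\frac m{625}\log\Big(1+\frac1{2\lambda m}\Big).$$

Comparing the two bounds proves the theorem. ■

For small $\sigma$ a different limit applies. The method must learn of order $n^2\log(1/\varepsilon)$ bits about $W$, and one measurement carries few bits.

**Theorem 4.3.** *If $0<\sigma\le1$ and $\varepsilon\le(\sigma/n)^{10}$, then even for $\tau=0$,*

$$N\ge\frac{c\,n^2\log(1/\varepsilon)}{\log(\sigma^{-1}\log(1/\varepsilon))}.$$

*Proof.* We may assume $N\le n^2\log(1/\varepsilon)$. Let $(v_t,w_t)$ be the $t$th query, with true value $f_t$ and measurement $F_t$. Recursively, *select* $t$ if

$$|F_t|\le\lambda^{1/2}\|P_{t-1}v_t\|^2,$$

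where $P_{t-1}$ projects orthogonally to the previously selected vectors $v_j$. Almost surely at most $m$ indices are selected.

For every $t$ we have $\|P_Nv_t\|^2\le\lambda^{-1/2}|F_t|$. By (15),

$$\|P_N\psi_N\|\le2\lambda^{1/4}\sum_t|\omega_t|\,|1+\sigma\zeta_t|^{1/2},$$

so $E\|P_N\psi_N\|^2\le CN^2\lambda^{1/2}\sigma^{-2}\le1$. Apply Lemma 4.1 to a basis adapted to $P_N$. It shows that the expected number of selected indices is at least $m/625-1$.

Let $\nu$ count the selected indices for which

$$\|Wv_t-w_t\|^2\le\lambda^{1/4}\|P_{t-1}v_t\|^2. \tag{17}$$

A selected index can violate (17) only if $|1+\sigma\zeta_t|<\lambda^{1/4}$, which has probability at most $\lambda^{1/4}$. Since $N\lambda^{1/4}\le1$, we get $E\nu\ge m/625-2$.

Now fix the record $\mathcal T$ of the seed and observations, and draw $W$ independently from its prior. Given its values on the previously selected vectors, $Wv_t$ is Gaussian with covariance $\|P_{t-1}v_t\|^2I$. So (17) has conditional probability at most $\lambda^{m/8}$, and the mean of $\lambda^{-m\nu/8}$ in this experiment is at most $2^m$. The Donsker–Varadhan inequality bounds the mutual information from below:

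$$I(W;\mathcal T)\ge\frac m8\log(1/\lambda)\,E\nu-m\log2\ge c\,n^2\log(1/\varepsilon).$$

For an upper bound, put $b_t=1+m\|v_t\|^2+\|w_t\|^2$ and $D=1+(\|W\|_{\rm op}^2+\|u\|^2)/m$. From (14),

$$c\lambda/D\le f_t/b_t\le CD.$$

Since $ED\le C$, it follows that $E\big|\log(|F_t|/b_t)\big|\le C\log(1/\varepsilon)$. The entropy of the pair $(\operatorname{sign}F_t,\log|F_t|)$ given the past is therefore at most $\log(C\log(1/\varepsilon))$. Given also $(W,u)$, its density is at most $1/\sigma$, so its entropy is at least $\log\sigma$. The chain rule yields

$$I(W;\mathcal T)\le N\log\big(C\sigma^{-1}\log(1/\varepsilon)\big),$$

and the theorem follows. ■

The restriction on $\tau$ is necessary by the hidden direction argument of [13, 15]. We include a version for least squares.

**Theorem 4.4.** *If $\sigma\ge0$, $0<\tau\le1$ and $\varepsilon\le\tau/80$, then $N+1\ge0.45\,e^{n\tau/8}$.*

*Proof.* Put $\beta=20\varepsilon\le\tau/4$. For a uniformly random unit vector $e$, let

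$$f_e(x)=\tfrac14\big(\|x-\langle e,x\rangle e\|^2+\beta(1-\langle e,x\rangle)^2\big),\qquad f_0(x)=\tfrac14(\|x\|^2+\beta).$$

The function $f_e$ satisfies A1 and has minimum zero. If $\langle e,x\rangle^2\le\tau\|x\|^2/4$, then $|f_e(x)-f_0(x)|\le\tau f_0(x)/2$. At such a point the adversary may choose $\delta=f_0-f_e$. The point is also not a solution, since $f_e\ge\beta/8>2\varepsilon$ there.

A fixed $x$ violates the condition on $\langle e,x\rangle$ with probability at most $2e^{-n\tau/8}$. Apply this to the $N$ queries and the output of a run on $f_0$. The success probability on $f_e$ is then at most $2(N+1)e^{-n\tau/8}$. ■

Theorems 3.4, 4.2 and 4.3 together give the result announced in the introduction.

**Corollary 4.5.** *Fix $a\ge0$ and $4\le\chi<\infty$. Let $n$ be large, $\sigma\ge n^{-a}$ and $e^{-n}\le\varepsilon\le n^{-10(a+1)}$. Let $\tau\le1/(nL^5)$, where $L$ is the least integer allowed by A3. On the functions satisfying A1 and $\chi(f)\le\chi$, the least number of evaluations that guarantees (3) with probability 0.9 is*

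$$\big(n^2+n^3\min\{\sigma^2,1\}\big)\log(1/\varepsilon),$$

*up to powers of $\log n$. The same holds on all functions satisfying A1 if $\sigma$ is bounded below by a positive constant.*

Three limitations remain. For convex functions of unbounded asymmetry and small noise, our bounds leave a gap between $n^2$ and $n^3$. When $f^*>0$, the nearly quadratic bound is proved for approximation within a constant factor, and the cost of higher relative accuracy is not determined here. Finally, the constants and the power of $L$ were chosen to simplify the proof, and the method has not been tested numerically.
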